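\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Greedy}{\mathrm{Greedy}}

\title{Multi-agent congestion cost minimization in polynomial time:\\
the optimal exponent on a two-node network is $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents who travel from a source to a goal over parallel links. Each agent pays a private coefficient in $[c_{\min},1]$ times the number of agents on its link. For this cost, Trivedi and Hemachandra report sub-linear regret using a planner that is exponential in $n$, and they leave scalability open. We determine what a scalable learner can achieve. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has a sub-linear regret bound with polynomial constants. Up to lower-order factors, the best attainable ratio between its cost and the optimal cost is
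\[
\min\bigl\{c_{\min}^{-2/5},\ (n/c_{\min})^{1/4},\ n\bigr\}.
\]
The lower bound holds even for a central controller that knows the model, and even when the linear function approximations are exact. We match it with a decentralized learner whose additive loss does not grow with the number of episodes. Its planner improves on the ratio $c_{\min}^{-1/2}$ given by convex load balancing, by partly clearing a few links for the expensive agents. Both bounds extend to congestion of any integer degree $p$, where the exponent $2/5$ becomes $2p/(3p+2)$.
\end{abstract}

\section{INTRODUCTION}

Vehicles that share a road do not suffer equally from a delay. \citet{TH23} model this in a multi-agent stochastic shortest path (SSP) problem, where an agent's cost on a link is a private efficiency factor times the congestion. For their MACCM algorithm they report regret $\widetilde O(B_\star^{1.5}d\sqrt{nK/c_{\min}})$ over $K$ episodes. Here $n$ is the number of agents, $nd$ is the dimension of the transition features, and $B_\star$ bounds the optimal value. The algorithm runs value iteration over all joint states and actions. Their experiments therefore stop at three agents on a two-node network, and they suggest that other features or parameters might make the computation scale.

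We show that such a speed-up must give up the regret guarantee, and we find out by how much. The answer depends on the spread $R=1/c_{\min}$ of the private factors. On the two-node network, the best polynomial-time ratio to the optimal cost has three regimes:
\begin{center}
\begin{tabular}{c|ccc}
spread & $R\le n^{5/3}$ & $n^{5/3}\le R\le n^3$ & $R\ge n^3$\\ \hline
best ratio & $R^{2/5}$ & $(nR)^{1/4}$ & $n$
\end{tabular}
\end{center}
The contributions are as follows.

a) In Section~\ref{sec:main} we state a lower bound for all polynomial-time learners, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:lower}). It matches the table up to a power of $\log R$ when $R$ is fixed, and up to $n^\varepsilon$ when $R$ is a power of $n$. The hard instances, described in Section~\ref{sec:hard}, satisfy all four assumptions of \citet{TH23} (Remark~\ref{rem:source}).

b) In Section~\ref{sec:alg} we give a deterministic planner and a decentralized learner that attain the table up to a constant (Theorems~\ref{thm:planner} and~\ref{thm:learner}). The planner also approximates the social optimum of a congestion game with player-specific linear latencies on parallel links. To our knowledge, the optimal exponent for that problem was not known.

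c) We prove both bounds for congestion of any integer degree $p\ge1$. For quartic congestion, which is common in traffic models, the exponent of $R$ in the first regime is $4/7$.

\section{PROBLEM SETTING}\label{sec:setting}

The network has a source $s_{init}$, a goal $g$, and $m$ links leaving the source. An episode starts with all $n$ agents at $s_{init}$ and ends when all are at $g$. In each period, every agent still at the source selects a link. Let $n_e$ be the number of these agents that select link $e$, called its \emph{load}. Agent $i$ on link $e$ pays
\begin{equation}\label{eq:cost}
c^i=\widetilde w_{ie}\,n_e^{\,p}.
\end{equation}
Agents at $g$ pay nothing. The degree $p\ge1$ is a fixed integer, and $p=1$ gives the cost of \citet{TH23}. The private coefficient $\widetilde w_{ie}$ is drawn afresh in each period from a distribution that depends on $(i,e)$ and has mean $w_{ie}$. We divide all costs by $c_{\min}$, so the coefficients lie in $[1,R]$. The bound $R$ is known.

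The transition kernel may be unknown, and it may couple the agents in any way that respects the following condition.

\begin{assumption}[Exit probability]\label{ass:exit}
An agent at $g$ remains there. There is a constant $\delta\in(0,1]$ such that, for every joint state and action, each agent at $s_{init}$ moves to $g$ with probability at least $\delta$.
\end{assumption}

The simplest example is the kernel under which every link leads to $g$, for which $\delta=1$. The next assumption is used only by our learner.

\begin{assumption}[Communication]\label{ass:comm}
In each period, the agents can send cost estimates to their neighbors in a connected graph, which may change over time.
\end{assumption}

The global cost of a period is $\frac1n\sum_i c^i$. Let $V^\star$ be the least expected global cost of an episode over all centralized policies, and let $\mathcal C_K$ be a learner's total global cost in $K$ episodes.

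A learner is \emph{efficient} if the computation of all agents can be simulated in randomized time polynomial in $n,m,R,K$ and the number of elapsed periods. It \emph{attains ratio $\alpha$} on a class of instances if there are a polynomial $P$ and a constant $\zeta>0$ such that, for every instance in the class and every $K$,
\begin{equation}\label{eq:regret}
\E[\mathcal C_K]\le \alpha K V^\star+P(n,m,R)\,K^{1-\zeta}.
\end{equation}
The case $\alpha=1$ is the usual sub-linear regret guarantee.

An \emph{assignment} is a map $\sigma:[n]\to[m]$. Write $n_e(\sigma)=|\sigma^{-1}(e)|$ and
\[
C(\sigma)=\sum_{i=1}^n w_{i\sigma(i)}\,n_{\sigma(i)}(\sigma)^p,
\qquad \OPT=\min_\sigma C(\sigma).
\]
Every assignment satisfies $n\le C(\sigma)\le Rn^{p+1}$. To \emph{play} $\sigma$ means that each agent $i$ selects $\sigma(i)$ until it reaches $g$.

\begin{prop}\label{prop:static}
An episode in which $\sigma$ is played has expected global cost at most $C(\sigma)/(n\delta)$. Moreover, $\OPT\le nV^\star\le\OPT/\delta$.
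\end{prop}

The proof is in Appendix~\ref{app:static}. Our bounds are stated in terms of
\begin{equation}\label{eq:rho}
\Lambda(n,R)=\min\Bigl\{R^{\frac{2}{3p+2}},\ (Rn^p)^{\frac1{3p+1}},\ n\Bigr\},
\qquad \rho(n,R)=\Lambda(n,R)^p .
\end{equation}
Throughout, $r=p+1$, and $\|\cdot\|$ is the $\ell_r$ norm. We put $\Phi(v)=\|v\|^r$. The notation $a\lesssim b$ means $a\le c\,b$ for a constant $c$ that depends only on $p$.

\section{EVACUATION ALGORITHM}\label{sec:alg}

Algorithm~\ref{alg:learner} is the learner. It needs the coefficients only to within a factor of two, so one exploration phase suffices. The main work is done by the planner EVAC in Algorithm~\ref{alg:evac}.

\begin{algorithm}[h!]
\caption{Decentralized learner}\label{alg:learner}
\begin{algorithmic}[1]
\STATE Set $\tau=\lceil 8R\ln(2mRn^{p+1})\rceil$.
\STATE For each link $e$, all agents play $e$ for $\tau$ episodes. Agent $i$ averages its first-period costs in these episodes and divides by $n^p$ to get $\widehat w_{ie}$.
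\STATE For $n$ episodes, all agents play link $1$ and forward every estimate they hold to their neighbors.
\STATE Each agent computes $\sigma=\mathrm{EVAC}(\widehat w)$. The agents play $\sigma$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

The planner uses the greedy rule of \citet{A95}. Suppose each agent has a non-negative \emph{option vector} for each link it may choose. The routine $\Greedy(A,v)$ starts a running sum at $v$ and visits the agents of $A$ in increasing order. Each agent adds the option that minimizes $\Phi$ of the new sum. The routine returns the chosen links and the total of the chosen options. All ties in the planner are broken by a fixed rule.

The planner first rounds the coefficients to the form $w_{ie}=u_{ie}^r$, with integers $u_{ie}\ge1$. Let $L=\lceil\Lambda(n,R)\rceil$. A pair $(i,e)$ is \emph{heavy} if $u_{ie}>L$, and \emph{light} otherwise. Agent $i$ is heavy in $\sigma$ if $(i,\sigma(i))$ is heavy.

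Option vectors have one coordinate per link and two further coordinates, $\mathsf H$ and $\mathsf S$. We write $\mathbf b_c$ for the unit vector of coordinate $c$. Given positive parameters $U,h,\lambda,f$ and a first assignment $\sigma_0$, define
\begin{equation}\label{eq:options}
x_{ie}=u_{ie}\mathbf b_e+\frac Uh\,\mathbf 1\{(i,e)\text{ is heavy}\}\,\mathbf b_{\mathsf H},
\qquad
y_{ie}=x_{ie}+\frac{U}{f\lambda}\,\mathbf 1\{e=\sigma_0(i)\}\,\mathbf b_{\mathsf S}.
\end{equation}
The coordinate $\mathsf H$ penalizes heavy pairs. The coordinate $\mathsf S$ penalizes agents who stay on their first link.

\begin{algorithm}[h!]
\caption{EVAC}\label{alg:evac}
\begin{algorithmic}[1]
\STATE Set $u_{ie}=\lfloor w_{ie}^{1/r}\rfloor$ and replace $w_{ie}$ by $u_{ie}^r$.
\STATE If every agent has a light pair, run $\Greedy([n],0)$ with options $u_{ie}\mathbf b_e$ for light pairs only. Record the resulting assignment.
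\FOR{all $h,\lambda\in[n]$ with $f:=\lceil h/(2\lambda)\rceil\le m$, and all $U\in\{1,2,4,\dots\}$ with $U\le 2nR$}
\STATE Obtain $\sigma_0$ from $\Greedy([n],0)$ with options $x_{ie}$. Set $A_e=\sigma_0^{-1}(e)$, $G=\emptyset$, $v=0$, $k_0=\lceil f/2\rceil$.
\WHILE{$|G|<k_0$}
\STATE For each $e\notin G$, run $\Greedy(A_e,v)$ with the options $y$. Call its total $z_e$.
\STATE Take the $e$ that minimizes $\Phi(v+z_e)$. Add $e$ to $G$, add $z_e$ to $v$, and store the chosen links as $\sigma_1$ on $A_e$.
\ENDWHILE
\FOR{$k=1,\dots,k_0$}
\STATE Find a $k$-subset $Q$ of $G$ for which $B(Q)$ is at most its average over all $k$-subsets of $G$.
\STATE Let $Q'$ consist of the $\lceil k/2\rceil$ links of $Q$ with the smallest loads in $\sigma_Q$.
\STATE In $\sigma_Q$, take all heavy agents whose link has load above $L$ and spread them evenly over $Q'$. Record the resulting assignment.
\ENDFOR
\ENDFOR
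\STATE Return the cheapest recorded assignment.
\end{algorithmic}
\end{algorithm}

(Lines 4--8) The parameters are guesses about an optimal assignment. The number $U^r$ guesses its cost, $h$ its number of heavy agents, and $\lambda$ their median congestion. The loop builds a set $G$ of links, together with a second choice $\sigma_1(i)$ for every agent that $\sigma_0$ places on $G$.

(Lines 9--13) To \emph{evacuate} $Q\subseteq G$ is to form the assignment
\[
\sigma_Q(i)=\begin{cases}\sigma_1(i),&\sigma_0(i)\in Q,\\ \sigma_0(i),&\text{otherwise.}\end{cases}
\]
For $e,e'\in G$, let $N_{ee'}$ count the agents with $\sigma_0(i)=e$ and $\sigma_1(i)=e'$. The number of agents on $Q$ in $\sigma_Q$ is exactly
\[
B(Q)=\sum_{e,e'\in Q}N_{ee'}.
\]
Each term involves at most two links, so the method of conditional expectations implements line 10 in polynomial time. An agent with two different choices ends up on $Q$ only if both choices lie in $Q$. This is why a small evacuated set has a low average load.

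\section{MAIN RESULTS AND OUTLINE OF PROOFS}\label{sec:main}

We begin with the lower bound. All proofs are in the appendix.

\begin{theorem}\label{thm:lower}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix any family of transition kernels, one for each $(n,m)$, that satisfies Assumption~\ref{ass:exit} and can be sampled in polynomial time.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $p$, such that for every sufficiently large fixed integer $R$, no efficient learner attains ratio
\[
c\,\delta\,R^{\frac{2p}{3p+2}}\big/(\ln R)^{15p}.
\]
\item[(b)] For all fixed $\gamma,\varepsilon>0$, no efficient learner attains ratio $\rho(n,n^\gamma)\,n^{-\varepsilon}$ on the instances with $R\le n^\gamma$.
\end{enumerate}
Both statements hold even if the learner is centralized and is given the coefficients, and the coefficients are deterministic and take at most three values.
\end{theorem}

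The next two theorems show that none of these exponents can be increased.

\begin{theorem}\label{thm:planner}
EVAC is deterministic, runs in polynomial time, and returns an assignment $\sigma$ with $C(\sigma)\lesssim\rho(n,R)\,\OPT$.
\end{theorem}

\begin{theorem}\label{thm:learner}
Under Assumptions~\ref{ass:exit} and~\ref{ass:comm}, Algorithm~\ref{alg:learner} is efficient. There is a constant $c_p$ such that, for every $K$,
\[
\E[\mathcal C_K]\le \frac{c_p\,\rho(n,R)}{\delta}\,KV^\star+\frac{Rn^p(m\tau+n)}{\delta}.
\]
\end{theorem}

\textbf{Origin of the exponent:} The following picture, for $p=1$, is only intuition. Suppose the optimum places $L$ agents of coefficient $1$ on each of some links, and one agent of coefficient $L^2$ on each of the others. Mixing the two kinds loses a factor $L$, and separating them fully amounts to finding a large independent set. One can instead evacuate a random fraction $s$ of the links. About $sL$ cheap agents remain on each of them, and the expensive agents add a load of about $1/s$. At $s=L^{-1/2}$ the expensive agents see congestion $\sqrt L$, but their coefficient there may be $R$. This loses a factor $R\sqrt L/L^2$. The two losses agree at $L=R^{2/5}$.

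The proof of Theorem~\ref{thm:planner} has three steps. In all of them the coefficients are already rounded. Fix an optimal assignment $\sigma^\star$. If it has no heavy agent, line 2 will suffice. Otherwise, the \emph{correct guess} is as follows:
\begin{itemize}
\item $h$ is the number of heavy agents in $\sigma^\star$;
\item $\lambda$ is the $\lceil h/2\rceil$-th smallest of the $h$ loads seen by these agents;
\item $U$ is the least power of two with $U^r\ge\OPT$.
\end{itemize}
Lemmas~\ref{lem:two}--\ref{lem:cost} concern the iteration with this guess.

\textbf{Two compatible assignments:} Any part of $G$ can be evacuated at a small cost in the convex potential $\Phi$.

\begin{lemma}\label{lem:two}
For every $Q\subseteq G$, the number of heavy agents in $\sigma_Q$ is $\lesssim h$, and
\begin{equation}\label{eq:potential}
\sum_{e}\Bigl(\sum_{i:\sigma_Q(i)=e}u_{ie}\Bigr)^r\lesssim U^r.
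\end{equation}
Moreover, $\sum_{e\in G}N_{ee}\lesssim f\lambda$ and $\sum_{e,e'\in G}N_{ee'}\lesssim f^{1-1/r}U$.
\end{lemma}

\textbf{Load after evacuation:} The links that receive the moved agents have few residents.

\begin{lemma}\label{lem:quiet}
For each $k$, every link of $Q'$ has load $\lesssim\lambda+(k-1)Uf^{-1-1/r}$ in $\sigma_Q$.
\end{lemma}

\textbf{Cost decomposition:} We bound separately the cost of the agents that stay and the extra cost caused by line 12.

\begin{lemma}\label{lem:cost}
Let $h'$ be the number of agents taken in line 12. Then $h'\lesssim h$ and $(h')^r\lesssim n^pU^r/L^{2p+1}$. The recorded assignment $\sigma$ satisfies
\begin{equation}\label{eq:decomp}
C(\sigma)\lesssim L^pU^r+Rh'\Bigl(\frac{h'}k+\lambda+(k-1)Uf^{-1-1/r}\Bigr)^p.
\end{equation}
\end{lemma}

The choice $k=\lceil k_0/\sqrt L\rceil$ gives the first term of \eqref{eq:rho}, and $k=1$ gives the second. In the third regime no agent is moved.

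\section{HARD INSTANCES}\label{sec:hard}

We now describe the instances behind Theorem~\ref{thm:lower}. Let $\Gamma$ be a graph with vertex set $\mathbb Z_m$ and maximum degree at most $D$, and let $\mathrm{is}(\Gamma)$ be its independence number. Choose positive integers $M,t,R$. In this section and in Appendix~\ref{app:hard}, we put $L=MD$ and $W=L^{p+1}$, and we require
\begin{equation}\label{eq:conditions}
D\ge32t^3,\qquad R\ge \frac{L^{2p+1}}{\min\{D,\sqrt L\}^{p}}.
\end{equation}
In particular, $R\ge W>3$. Draw $\xi_1,\dots,\xi_t$ independently and uniformly from $\mathbb Z_m$. The links are the vertices of $\Gamma$, and there are two kinds of agents.
\begin{itemize}
\item Each edge of $\Gamma$ has $M$ \emph{edge agents}. Their coefficient is $1$ on the two endpoints of the edge.
\item Each $j\in\mathbb Z_m$ has one \emph{list agent}. Its coefficient is $W$ on its list $\{j+\xi_1,\dots,j+\xi_t\}$.
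\end{itemize}
We call these the agents' \emph{preferred} links. Every agent may also use every other link, with coefficient $R$. Note that each link lies in at most $t$ lists.

A large independent set lets the two kinds of agents avoid each other.

\begin{lemma}\label{lem:complete}
If $\mathrm{is}(\Gamma)\ge m\ln R/t$, then $\E[\OPT]\le3(2t)^p\,mW$, where the expectation is over the shifts $\xi_1,\dots,\xi_t$.
\end{lemma}

Conversely, even a much more expensive assignment reveals an independent set that is $t$ times larger than the trivial guarantee of about $m/D$.

\begin{lemma}\label{lem:sound}
Fix any shifts. From an assignment $\sigma$ with $C(\sigma)\le\frac14mW\bigl(L/(32t^2)\bigr)^p$, one can compute in polynomial time an independent set of $\Gamma$ of size at least $tm/D$.
\end{lemma}

\begin{prop}\label{prop:reduction}
Suppose the kernels are as in Theorem~\ref{thm:lower}, and an efficient learner attains ratio $\alpha$ on these instances, where
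\begin{equation}\label{eq:alpha}
\frac{\alpha+1}{\delta}\le\frac1{24}\Bigl(\frac{L}{64t^3}\Bigr)^p.
\end{equation}
Then a randomized algorithm finds, with probability at least $1/4$, an independent set within a factor $2D\ln R/t$ of $\mathrm{is}(\Gamma)$. Its running time is polynomial in $m,D,M$ and $R$.
\end{prop}

Theorem~\ref{thm:lower} follows from this proposition and the hardness of independent set. We take $M=1$ for part (a) and $M\ge D$ for part (b).

\begin{remark}\label{rem:source}
Take $p=1$ and the kernel $\mathbb P$ under which every link leads to $g$. These instances then satisfy all four assumptions of \citet{TH23}.
\begin{itemize}
\item Every policy is proper.
\item The kernel is a linear mixture with $d=1$, namely $\phi=(\mathbb P,0,\dots,0)$ and $\theta^\star=(1,0,\dots,0)$.
\item All entries of the consensus matrix can be $1/n$.
\item The global cost equals $\sum_{i,e}(w_{ie}/n)\psi_{ie}$, where $\psi_{ie}=n_e\mathbf 1\{i\text{ is at }s_{init}\text{ and selects }e\}$. These $nm$ features have full column rank, because the states with one agent at the source produce all unit vectors.
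\end{itemize}
In the original units $B_\star\le n$. Their regret bound, read as a bound on the true cost, is therefore of the form \eqref{eq:regret} with $\alpha=1$. By Theorem~\ref{thm:lower}, no efficient learner has such a bound, whatever features it uses.
\end{remark}

\section{RELATED WORK}

Learning in single-agent SSPs with linear mixture transitions was studied by \citet{Min22}. The multi-agent model with private congestion costs is due to \citet{TH23}. The closest lower bound for it is that of \citet{CTH25}, who prove regret $\Omega(2^{-n}d\sqrt{KB_\star/n})$. Their bound is statistical and unconditional, and it uses a constant cost per period. Ours is computational and comes from the congestion cost. \citet{Kane22} prove computational lower bounds for single-agent learning with linear value functions. The benchmark \eqref{eq:regret} is the $\alpha$-regret of \citet{KKL09}.

Congestion games with player-specific costs were introduced by \citet{Mil96}. The closest work on their social optimum is that of \citet{CMNV05}. They show that the general problem is hard to approximate within any factor, and they solve several special cases. \citet{BD06} study welfare maximization in such games. For player-specific linear latencies, \citet{GPP06} and \citet{GMT11} study equilibria and the price of anarchy.

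When all users of a resource share its latency function, the approximation algorithm of \citet{MS18} and the results of \citet{PG21} and \citet{FGP23} give the optimal ratios. For polynomial latencies these are constants that depend only on the degree. Our results show that private coefficients replace this constant by a power of their spread, already on parallel links, and they identify the power.

The routine $\Greedy$ and the idea of its analysis come from $\ell_p$ load balancing \citep{A95}. Applied directly to the weights $w_{ie}^{1/r}$, it gives ratio $O(R^{p/(p+1)})$, which is $O(\sqrt R)$ for $p=1$. The improvement comes from the evacuation step. Treating edges as jobs that choose an endpoint is standard in graph balancing \citep{EKS08}. Our reduction starts from the hardness theorems of \citet{Has99}, \citet{Zuc07} and \citet{Chan16}.

\section{DISCUSSION}

We have found the optimal exponents for efficient congestion cost minimization on the two-node network. A decentralized learner with noisy costs and unknown transitions attains the same exponents as an efficient controller that knows the whole model.

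The results have the following limits. For fixed $R$ the two bounds differ by a power of $\log R$, which we have not optimized, and we treat $\delta$ as a constant. The lower bound applies to every larger class of networks and costs. The upper bound uses both the two-node structure and the fact that an agent's mean coefficient depends only on its own link. Finally, we charge every action by \eqref{eq:cost}, as in the formal model of \citet{TH23}. Their experimental benchmark instead charges a waiting agent only $c_{\min}$. Our lower bound does not cover a variant in which such waiting is always available.

\appendix
\section*{APPENDIX}

Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:hard} proves the lower bound. Appendix~\ref{app:inter} proves the lemmas about the planner. Appendix~\ref{app:known} states the published results that we use.

\section{PROOFS OF THE UPPER BOUNDS}\label{app:upper}

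\subsection{Proof of Proposition~\ref{prop:static}}\label{app:static}

\begin{proof}
When $\sigma$ is played, the load of link $e$ never exceeds $n_e(\sigma)$. By Assumption~\ref{ass:exit}, each agent spends at most $1/\delta$ periods at the source in expectation. So agent $i$ has expected cost at most $w_{i\sigma(i)}n_{\sigma(i)}(\sigma)^p/\delta$. Summing over $i$ proves the first claim, and hence $nV^\star\le\OPT/\delta$. Under any policy, the actions of the first period form an assignment. This gives $nV^\star\ge\OPT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planner}}

We first record some inequalities, which are also used in Appendix~\ref{app:inter}. Let $A$ be the set of agents on a link $e$. Their total cost is $|A|^p\sum_{i\in A}u_{ie}^r$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Bigl(\sum_{i\in A}u_{ie}\Bigr)^r\le|A|^p\sum_{i\in A}u_{ie}^r .
\end{equation}
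If all of $A$ is light on $e$, or if $|A|\le L$, then also
\begin{equation}\label{eq:reverse}
|A|^p\sum_{i\in A}u_{ie}^r\le L^p\Bigl(\sum_{i\in A}u_{ie}\Bigr)^r .
\end{equation}
In the first case, use $u_{ie}^r\le L^pu_{ie}$ and $|A|\le\sum_{i\in A} u_{ie}$. In the second, use $\sum_i u_{ie}^r\le(\sum_iu_{ie})^r$.

Next, suppose $\sigma^\star$ has a heavy agent, and consider the correct guess. At least $h/2$ heavy agents see load at most $\lambda$, and they occupy at least $h/(2\lambda)$ links. So there is a set $F$ of links with
\begin{equation}\label{eq:F}
|F|=f=\lceil h/(2\lambda)\rceil,\qquad n_e(\sigma^\star)\le\lambda\quad\text{for all }e\in F.
\end{equation}
In particular $f\le m$. Also $U\le2\,\OPT^{1/r}\le2nR$, so line 3 tries the correct guess. At least $h/2$ heavy agents see load at least $\lambda$, which gives $\OPT\ge L^rh\lambda^p/2$. Since $h/f\le2\lambda$, we obtain
\begin{equation}\label{eq:budget}
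h\lambda^p\lesssim\frac{U^r}{L^r},\qquad
hf^{-p/r}=\bigl(h\,(h/f)^p\bigr)^{1/r}\lesssim\frac UL .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
There are $O(n^2\log(2nR))$ guesses. Each needs polynomially many operations on rationals of polynomial length, so the running time is polynomial. Line 1 changes all costs by a factor of at most $2^r$ and keeps the coefficients in $[1,R]$. We may therefore work with the rounded instance. Since $L\le2\Lambda(n,R)$, it suffices to find a recorded assignment of cost $\lesssim L^p\OPT$.

Suppose $\sigma^\star$ has no heavy agent. By \eqref{eq:holder} and Lemma~\ref{lem:greedy} below, the total $z$ found in line 2 satisfies $\Phi(z)\lesssim\OPT$. That assignment uses only light pairs, so \eqref{eq:reverse} finishes the proof.

Otherwise take the correct guess, for which $U^r\le2^r\OPT$. Let $X_k$ be the second term on the right of \eqref{eq:decomp}. We must show that $X_k\lesssim L^pU^r$ for some $k\le k_0$. We have $L\le n$, and by \eqref{eq:rho} one of the following cases holds.

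\textbf{Case 1:} $R\le L^{(3p+2)/2}$. Take $k=\lceil k_0/\sqrt L\rceil$. Then $k\ge f/(2\sqrt L)$ and $k-1\le f/\sqrt L$. Since $h'\lesssim h\le2f\lambda$, we have $h'/k\lesssim\lambda\sqrt L$. Hence, by \eqref{eq:budget},
\[
X_k\lesssim R\Bigl(h\lambda^pL^{p/2}+hf^{-p/r}U^pL^{-p/2}\Bigr)
\lesssim RU^rL^{-1-p/2}\le L^pU^r .
\]

\textbf{Case 2:} $Rn^p\le L^{3p+1}$. Take $k=1$. By Lemma~\ref{lem:cost}, \eqref{eq:budget} and $L\le n$,
\[
X_1\lesssim R\bigl((h')^r+h\lambda^p\bigr)
\lesssim RU^r\Bigl(\frac{n^p}{L^{2p+1}}+\frac1{L^{p+1}}\Bigr)
\le\frac{2Rn^pU^r}{L^{2p+1}}\le2L^pU^r .
\]

\textbf{Case 3:} $L=n$. No load exceeds $L$, so $h'=0$ and $X_1=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learner}}

\begin{proof}
Each $\widehat w_{ie}/R$ is an average of $\tau$ independent variables in $[0,1]$ with mean at least $1/R$. By the multiplicative Chernoff bounds, $\widehat w_{ie}\notin[w_{ie}/2,\,2w_{ie}]$ with probability at most $2\exp(-\tau/(8R))$. So all $nm$ estimates are within a factor of two, except with probability at most $1/(Rn^p)$.

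By Assumption~\ref{ass:comm}, each estimate reaches a new agent in every period of line 3 until all agents hold it. The agents therefore compute the same $\sigma$. If all estimates are within a factor of two, Theorem~\ref{thm:planner} gives $C(\sigma)\lesssim\rho(n,R)\OPT$. In any case $C(\sigma)\le Rn^p\OPT$. Thus $\E[C(\sigma)]\lesssim\rho(n,R)\OPT$.

By Proposition~\ref{prop:static}, each episode of line 4 has expected global cost $\lesssim\rho(n,R)V^\star/\delta$. Each of the $m\tau+n$ earlier episodes has expected global cost at most $Rn^p/\delta$. Efficiency follows from Theorem~\ref{thm:planner}.
\end{proof}

\section{DETAILS OF THE HARD INSTANCES AND THE LOWER BOUND}\label{app:hard}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each part we suppose that the learner exists and apply Proposition~\ref{prop:reduction}. Repeating its algorithm and keeping the largest independent set raises the success probability. We obtain a randomized polynomial-time algorithm for an NP-hard problem, contrary to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

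\textbf{Part (a).} Let $c_0$ be the constant of Theorem~\ref{thm:chan}, and set
\[
M=1,\qquad L=D=\bigl\lfloor R^{2/(3p+2)}\bigr\rfloor,\qquad t=\bigl\lceil 2c_0^{-1}(\ln R)^5\bigr\rceil .
\]
The second condition in \eqref{eq:conditions} reads $R\ge D^{(3p+2)/2}$, which holds. The first holds for large $R$. The right side of \eqref{eq:alpha} is at least a constant times $R^{2p/(3p+2)}/(\ln R)^{15p}$. So \eqref{eq:alpha} holds for the stated ratio when $c$ is small and $R$ is large. We can then approximate independent set on graphs of maximum degree $D$ within
\[
2D\ln R/t\le c_0D/(\ln R)^4\le c_0D/(\ln D)^4 .
\]
This is NP-hard by Theorem~\ref{thm:chan}.

\textbf{Part (b).} We have $\rho(n,n^\gamma)=n^{p\theta}$, where
\[
\theta=\min\Bigl\{\frac{2\gamma}{3p+2},\ \frac{\gamma+p}{3p+1},\ 1\Bigr\}.
\]
The exponent $\theta$ is continuous in $\gamma$ and equals $1$ for $\gamma\ge2p+1$. The class of instances grows with $\gamma$, and the claim gets stronger as $\varepsilon$ decreases. We may therefore assume that $\gamma<2p+1$, that $\varepsilon<p\theta$, and that both are rational. Put $\beta=\min\{\theta/2,\,1-\theta\}>0$. Then
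\begin{equation}\label{eq:gamma}
\gamma=(2p+1)\theta-p\beta .
\end{equation}
Indeed, if $\gamma\le p+2/3$, then $\theta=2\gamma/(3p+2)\le2/3$ and $\beta=\theta/2$. Otherwise $\theta=(\gamma+p)/(3p+1)>2/3$ and $\beta=1-\theta$.

Let $\Gamma_0$ be any graph on $D$ vertices, with $D$ large. Set
\[
x=D^{1/\beta},\qquad M=\lceil D^{\theta/\beta-1}\rceil,\qquad
R=\frac{L^{2p+1}}{D^p},\qquad \eta=\frac{\varepsilon}{6p},\qquad t=\lceil D^\eta\rceil .
\]
Here $L=MD$, so $R$ is an integer and $D^2\le x^\theta\le L\le2x^\theta$. Since $\eta<1/6$, both conditions in \eqref{eq:conditions} hold for large $D$. By \eqref{eq:gamma}, $R\le2^{2p+1}x^\gamma$.

Let $\Gamma$ consist of disjoint copies of $\Gamma_0$. Use the fewest copies for which the number of agents satisfies $n^\gamma\ge R$. Each copy contributes at most $MD^2/2+D\le LD\le2x^{\theta+\beta}\le2x$ agents. Hence
\[
D\le n\le R^{1/\gamma}+2x=O(x).
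\]
It follows that $L=\Omega(n^\theta)$ and $t\le2n^\eta$. The right side of \eqref{eq:alpha} is therefore $\Omega(n^{p\theta-\varepsilon/2})$. So \eqref{eq:alpha} holds for $\alpha=n^{p\theta-\varepsilon}$ when $D$ is large.

All parameters are polynomial in $D$. Proposition~\ref{prop:reduction} approximates $\mathrm{is}(\Gamma)$ within $2D\ln R/t$, which is at most $D^{1-\eta/2}$ for large $D$. Restricting the independent set to its best copy gives the same factor for $\Gamma_0$. This is NP-hard by Theorem~\ref{thm:zuck}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
Fix an independent set $I$ with $|I|\ge m\ln R/t$. Send each edge agent to an endpoint outside $I$. All list agents will be placed on $I$. There are at most $mL/2$ edge agents and each sees load at most $L$, so together they pay at most $mW$.

Send each list agent whose list meets $I$ to a preferred link in $I$. This puts at most $t$ agents on any link. Spread the other list agents evenly over $I$, which adds at most $\lceil m/|I|\rceil\le t$ per link. Every list agent now sees load at most $2t$.

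A given list misses $I$ with probability $(1-|I|/m)^t\le1/R$. So the expected cost of a list agent is at most $(2t)^p(W+1)$. Therefore
\[
\E[\OPT]\le mW+(2t)^pm(W+1)\le3(2t)^pmW. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Define two load thresholds,
\[
\ell=\frac{\min\{D,\sqrt L\}}{8t},\qquad \ell'=\frac{L}{32t^2}.
\]
Since $L\ge D\ge32t^3$, we have $\ell\le\ell'$ and $t\le\ell'$. Also $\ell'/\ell\le L/\min\{D,\sqrt L\}$, so \eqref{eq:conditions} gives $R\ell^p\ge W(\ell')^p$. For $z\in\{\ell,\ell'\}$, let $S_z$ be the set of links with load at most $z$ in $\sigma$.

Call an agent \emph{good} if it pays at most $W(\ell')^p$. By the hypothesis on $C(\sigma)$, at most $m/4$ agents are not good. A good agent on a link that it does not prefer has coefficient $R$, so that link is in $S_\ell$. A good list agent on a preferred link has coefficient $W$, so that link is in $S_{\ell'}$.

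\textbf{Step 1: one of the two sets is large.} At most $\ell|S_\ell|$ agents are on $S_\ell$, and at most $t|S_{\ell'}|$ lists meet $S_{\ell'}$. Counting the good list agents gives
\[
3m/4\le\ell|S_\ell|+t|S_{\ell'}| .
\]
If $|S_\ell|\ge m/(4\ell)$, set $z=\ell$. Otherwise $|S_{\ell'}|\ge m/(4t)$, and we set $z=\ell'$. In both cases $z|S_z|\ge m/4$.

\textbf{Step 2: that set is sparse.} Consider an edge with both endpoints in $S_z$. Each of its good agents is on an endpoint or on $S_\ell$, and hence on $S_z$. If there are $J$ such edges, then
\[
MJ\le z|S_z|+m/4\le2z|S_z| .
\]
So the subgraph induced by $S_z$ has average degree at most $4z/M$.

\textbf{Step 3: the independent set.} Theorem~\ref{thm:turan} finds an independent set of size at least $|S_z|/(1+4z/M)$. In the two cases of Step 1, this is at least
\[
\frac{m}{4\ell+16\ell^2/M}\qquad\text{and}\qquad\frac{m}{4t+16t\ell'/M},
\]
respectively. By $L=MD$ and $D\ge32t^3$, each of the four terms in the denominators is at most $D/(2t)$. The set therefore has size at least $tm/D$.
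\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\begin{proof}
Build the instance and simulate the learner for $K=\lceil P(n,m,R)^{1/\zeta}\rceil$ episodes, where we may assume $P\ge1$. Let $\sigma$ be the cheapest of the $K$ assignments used in first periods. The coefficients are deterministic, so $KC(\sigma)/n\le\mathcal C_K$. By \eqref{eq:regret}, the bound $V^\star\ge1$ and Proposition~\ref{prop:static},
\[
\E[C(\sigma)\mid\xi_1,\dots,\xi_t]\le n(\alpha V^\star+1)\le\frac{\alpha+1}{\delta}\,\OPT .
\]

Suppose first that $\mathrm{is}(\Gamma)\ge m\ln R/t$. Lemma~\ref{lem:complete} and \eqref{eq:alpha} give $\E[C(\sigma)]\le\frac18mW(L/(32t^2))^p$. By Markov's inequality, Lemma~\ref{lem:sound} applies with probability at least $1/2$.

The simulation lasts at most $Kn/\delta$ periods in expectation. We abort it if it exceeds $4Kn/\delta$ periods, which happens with probability at most $1/4$. The running time is then polynomial. With probability at least $1/4$ we obtain an independent set of size at least $tm/D\ge(t/D)\,\mathrm{is}(\Gamma)$.

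Suppose instead that $\mathrm{is}(\Gamma)<m\ln R/t$. Theorem~\ref{thm:turan}, applied to $\Gamma$, finds an independent set of size at least $m/(2D)$. This is within a factor $2D\ln R/t$ of $\mathrm{is}(\Gamma)$. Running both procedures and keeping the larger set proves the claim.
\end{proof}

\section{PROOFS OF THE INTERMEDIATE LEMMAS}\label{app:inter}

\subsection{The greedy routine}

For non-negative vectors $v$ and $z$, write
\[
\Delta_v(z)=\Phi(v+z)-\Phi(v)=\sum_c\sum_{j=1}^r\binom rj v_c^{\,r-j}z_c^{\,j}.
\]
The expansion shows that $\Delta_v(z)$ is non-decreasing in $v$, and convex and superadditive in $z$. It also shows that $\Delta_v(sz)\le s^r\Delta_v(z)$ for $s\ge1$.

\begin{lemma}\label{lem:absorb}
For every $a\ge1$ there is $b(a)\ge1$, depending only on $a$ and $p$, with the following property. If $v,z,z^\star\ge0$ and $\Delta_v(z)\le a\,\Delta_{v+z}(z^\star)$, then $\Delta_v(z)\le b(a)\,\Delta_v(z^\star)$.
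\end{lemma}

\begin{proof}
We have $\Delta_{v+z}(z^\star)=\Delta_v(z+z^\star)-\Delta_v(z)$. So, for $s\in(0,1)$,
\begin{align*}
\Bigl(1+\frac1a\Bigr)\Delta_v(z)\le\Delta_v(z+z^\star)
&\le(1-s)\,\Delta_v\Bigl(\frac z{1-s}\Bigr)+s\,\Delta_v\Bigl(\frac{z^\star}s\Bigr)\\
&\le(1-s)^{-p}\Delta_v(z)+s^{-p}\Delta_v(z^\star).
\end{align*}
Choose $s$ with $(1-s)^{-p}=1+1/(2a)$, and take $b(a)=2as^{-p}$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $z$ be the total returned by $\Greedy(A,v)$, and let $z^\star$ be the total of any choice of one option for each agent of $A$. Then $\Delta_v(z)\le b(1)\,\Delta_v(z^\star)$.
\end{lemma}

\begin{proof}
Let $z_i^\star$ be the option of agent $i$ in $z^\star$. Every running sum is at most $v+z$ in each coordinate. By the greedy rule and monotonicity, agent $i$ increases $\Phi$ by at most $\Delta_{v+z}(z_i^\star)$. Summing over $i$ and using superadditivity gives $\Delta_v(z)\le\Delta_{v+z}(z^\star)$. Now apply Lemma~\ref{lem:absorb}.
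\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
\textbf{Step 1: the first assignment.} By \eqref{eq:holder}, the link coordinates of $\sum_ix_{i\sigma^\star(i)}$ form a vector of norm at most $U$. Its $\mathsf H$ coordinate equals $U$. So Lemma~\ref{lem:greedy} shows that $v_0=\sum_ix_{i\sigma_0(i)}$ satisfies $\|v_0\|\lesssim U$.

\textbf{Step 2: the second assignment.} Let $F$ be as in \eqref{eq:F}, and define
\[
z_e^\star=\sum_{i\in A_e}y_{i\sigma^\star(i)},\qquad z^\star=\sum_{e\in F}z_e^\star .
\]
An agent contributes to the $\mathsf S$ coordinate of $z^\star$ only if $\sigma^\star(i)=\sigma_0(i)\in F$. There are at most $f\lambda$ such agents, so this coordinate is at most $U$. The sets $A_e$ are disjoint, so the other coordinates are at most those of $\sum_ix_{i\sigma^\star(i)}$. Hence $\|z^\star\|\le3U$.

Let $v_1$ be the final value of $v$ in lines 5--8. At the start of every round, $|F\setminus G|\ge f-k_0+1\ge k_0$. The link chosen in that round is at least as good as the average link of $F\setminus G$. By Lemma~\ref{lem:greedy}, monotonicity and superadditivity, the round increases $\Phi(v)$ by at most
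\[
\frac{b(1)}{k_0}\sum_{e\in F\setminus G}\Delta_v(z_e^\star)\le\frac{b(1)}{k_0}\,\Delta_{v_1}(z^\star).
\]
Summing over the $k_0$ rounds gives $\Delta_0(v_1)\le b(1)\Delta_{v_1}(z^\star)$. Lemma~\ref{lem:absorb}, with $a=b(1)$, then gives $\Phi(v_1)\lesssim\Phi(z^\star)$. So $\|v_1\|\lesssim U$.

\textbf{Step 3: the four bounds.} For every $Q\subseteq G$, the vector $\sum_ix_{i\sigma_Q(i)}$ is at most $v_0+v_1$ in each coordinate, so its norm is $\lesssim U$. Its link coordinates give \eqref{eq:potential}. Its $\mathsf H$ coordinate shows that $\sigma_Q$ has $\lesssim h$ heavy agents.

The $\mathsf S$ coordinate of $v_1$ equals $\frac{U}{f\lambda}\sum_{e\in G}N_{ee}$, so $\sum_{e\in G}N_{ee}\lesssim f\lambda$. Finally, $u_{ie}\ge1$ and H\"older's inequality give
\[
\sum_{e,e'\in G}N_{ee'}\le\sum_{e'\in G}(v_1)_{e'}\le|G|^{1-1/r}\|v_1\|\lesssim f^{1-1/r}U. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quiet}}

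\begin{proof}
A uniformly random $k$-subset of $G$ contains a given link with probability $k/k_0\le2k/f$. If $k_0\ge2$, it contains two given distinct links with probability
\[
\frac{k(k-1)}{k_0(k_0-1)}\le\frac{8k(k-1)}{f^2}.
\]
If $k_0=1$, there are no such pairs. By Lemma~\ref{lem:two} and the choice in line 10,
\[
B(Q)\lesssim k\lambda+k(k-1)Uf^{-1-1/r}.
\]
At least $k/2$ links of $Q$ have load at least the largest load in $Q'$. So every load in $Q'$ is at most $2B(Q)/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
The $h'$ agents are heavy in $\sigma_Q$, so $h'\lesssim h$ by Lemma~\ref{lem:two}. Let $T$ be the set of links with load above $L$ in $\sigma_Q$. Then $|T|\le n/L$. By H\"older's inequality and \eqref{eq:potential},
\[
Lh'\le\sum_{e\in T}\ \sum_{i:\sigma_Q(i)=e}u_{ie}\lesssim(n/L)^{p/r}U .
\]
Raising this to the power $r$ gives $(h')^r\lesssim n^pU^r/L^{2p+1}$.

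Now remove these $h'$ agents from $\sigma_Q$. Let $b_e$ be the remaining load of link $e$, and let $C_e$ be the total cost of its remaining agents. Every link either carries only light agents or has $b_e\le L$. So \eqref{eq:reverse} and \eqref{eq:potential} give $\sum_eC_e\lesssim L^pU^r$.

Suppose line 12 then adds $a_e$ agents to link $e$. If $a_e\le b_e$, the residents pay at most $2^pC_e$ and the newcomers pay at most $Ra_e(a_e+b_e)^p$. If $a_e>b_e$, the link has fewer than $2a_e$ agents, and each pays at most $R(a_e+b_e)^p$. In both cases the link costs at most
\[
2^pC_e+2Ra_e(a_e+b_e)^p .
\]
We have $\sum_ea_e=h'$, and $a_e=0$ outside $Q'$. On $Q'$ we have $a_e\le2h'/k+1\le2h'/k+\lambda$, and Lemma~\ref{lem:quiet} bounds $b_e$. Summing over the links gives \eqref{eq:decomp}.
\end{proof}

\section{SOME USEFUL RESULTS}\label{app:known}

\begin{theorem}[\citealp{Chan16}]\label{thm:chan}
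There is a constant $c_0>0$ such that, for every sufficiently large fixed $D$, it is NP-hard to approximate maximum independent set within a factor $c_0D/(\ln D)^4$ on graphs of maximum degree at most $D$.
\end{theorem}

\begin{theorem}[\citealp{Has99,Zuc07}]\label{thm:zuck}
For every fixed $\eta>0$, it is NP-hard to approximate maximum independent set within a factor $D^{1-\eta}$, where $D$ is the number of vertices of the input graph.
\end{theorem}

\begin{theorem}[Tur\'an's bound; see \citealp{HR97}]\label{thm:turan}
In a graph with $N$ vertices and average degree $\bar d$, the minimum-degree greedy algorithm finds an independent set of size at least $N/(1+\bar d)$ in polynomial time.
\end{theorem}

\end{document}
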